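# The Polynomial-Time Pareto Frontier of Group-Fair Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serving several demographic groups faces a Pareto frontier between fairness and efficiency. For general monotone submodular rewards, known efficient algorithms guarantee this frontier shrunk by the factor $1-1/e$. We ask how much of a *given* frontier can be reached in polynomial time, and we answer the question for every frontier. The answer is its *Poisson hull*: draw a Poisson(1) number of feasible utility vectors and credit each group with its own best draw. We give an online algorithm that attains this hull for any number of groups under any matroid constraint. We also show that, for each fixed frontier, no point outside the hull can be guaranteed unless NP = RP. As a consequence, $1-1/e$ is optimal only at outcomes that remain welfare-maximizing when the group weights vary independently by a factor of $e$.

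## 1 Introduction

An online marketplace that shows one assortment to all its users must decide how to divide the benefit among their demographic groups. Golrezaei *et al.* [2024] model this decision as online welfare maximization with a threshold on each group's expected reward. Varying the thresholds traces the fairness–efficiency frontier. When the underlying problem has approximation factor $\gamma$, their algorithm obtains a $\gamma$ fraction of the welfare and of every threshold. The curve it guarantees is thus a scaled copy of the true one.

For monotone submodular rewards, $\gamma=1-1/e$ is optimal in the worst case. However, the evidence for this comes from instances with one group, or with identical groups, where there is no trade-off to trace. This leads to our question:

> *Given the true fairness–efficiency frontier, what is the best frontier that a polynomial-time algorithm can guarantee?*

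We show that it generally has a different shape, and that disagreement between groups makes approximation easier.

### 1.1 Problem Formulation and Examples

There are $n$ items and $L$ groups. The feasible actions are the independent sets of a matroid of rank $k\ge1$, with base polytope $\mathcal B$. Group $i$ has a monotone submodular mean reward $f^i:2^{[n]}\to[0,1]$ with $f^i(\emptyset)=0$. We write $f=(f^1,\dots,f^L)$, $f^i(a\mid R)=f^i(R\cup\{a\})-f^i(R)$, and $\gamma=1-1/e$. Vector inequalities are coordinatewise.

We use the stochastic model of Golrezaei *et al.* [2024]. In round $t\in[T]$, the learner plays a feasible set $S_t$. Conditional on the past, the functions $f_t^i:2^{[n]}\to[0,1]$ have means $f^i$ and are independent of the learner's current coins. The learner then observes either

1. the functions $f_t^i$, through value oracles (**full information**), or
2. only the $L$ values $f_t^i(S_t)$ (**bandit information**).

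A *region* is a polytope $K\subseteq[0,1]^L$ that is down-closed in $\mathbb R_+^L$. The region of an instance is
$$K_f=\{u\ge0:\ u\le \mathbb E_{S\sim P}f(S)\text{ for some lottery }P\text{ over feasible sets}\}.$$
For thresholds $\tau$, the existing benchmark is $\gamma$ times
$$\text{ONLINE-OPT}(\tau)=\max\Big\{\sum_i u^i:\ u\in K_f,\ u\ge\tau\Big\},$$
with the thresholds relaxed to $\gamma\tau$.

**Definition 1** (Poisson Hull)**.** *For a finitely supported distribution $\mu$ on $K$, let $V_1,V_2,\ldots\sim\mu$ and $J\sim\mathrm{Poisson}(1)$ be independent. Set $M^i(\mu)=\mathbb E\max_{j\le J}V_j^i$, where an empty maximum is $0$. The Poisson hull of $K$ is*
$$\Gamma(K)=\{u\ge0:\ u\le M(\mu)\text{ for some such }\mu\}.$$

Let $w(z)=e^{z-1}$, and let $q^i$ be the nondecreasing quantile function of $V^i$ for $V\sim\mu$. Poisson thinning and the identity $\int_{1-p}^1w=1-e^{-p}$ give
$$M^i(\mu)=\int_0^1\big(1-e^{-\mu(V^i>s)}\big)\,ds=\int_0^1w(z)\,q^i(z)\,dz.\tag{1}$$

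**Lemma 1.** *Let $K$ be the down-closure of the convex hull of a finite set $W$. Then restricting $\mu$ to $W$ does not change $\Gamma(K)$. Moreover, $\Gamma(K)$ is compact and convex, and $\gamma K\subseteq\Gamma(K)\subseteq K$.*

*Proof.* Each point of $K$ is dominated by the mean of a random point of $W$. Replace each sample independently by such a random point. The maximum is convex and monotone, so $M$ does not decrease. By (1), each $M^i$ is continuous and concave on the distributions over $W$, which gives compactness and convexity. Finally, a point mass at $v$ has $M=\gamma v$, and $M(\mu)\le\mathbb E\sum_{j\le J}V_j=\mathbb EV\in K$. ∎

In particular, every $u\in\Gamma(K_f)$ satisfies $u\le M(P)$ for some lottery $P$ over bases. Here $M(P)$ means $M$ applied to the law of $f(O)$ for $O\sim P$. Our benchmark is
$$\text{HULL-OPT}(\tau)=\max\Big\{\sum_i u^i:\ u\in\Gamma(K_f),\ u\ge\tau\Big\}.$$
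Lemma 1 gives $\text{HULL-OPT}(\gamma\tau)\ge\gamma\cdot\text{ONLINE-OPT}(\tau)$.

**Example 1** (Opposed Groups)**.** Let $K=\{u\ge0:\sum_iu^i\le1\}$. Placing mass $p_i$ on the $i$th unit vector gives $M^i=1-e^{-p_i}$. Hence
$$\Gamma(K)=\Big\{u\in[0,1]^L:\ \prod_i(1-u^i)\ge 1/e\Big\}.$$
The flat frontier becomes curved. The ratio for max-min fairness is $L(1-e^{-1/L})$, which is about $0.787$ for two groups and tends to $1$.

**Example 2** (Mild Disagreement)**.** Let $K$ be generated by $(1,\frac23)$ and $(\frac23,1)$, so that the max-min value is $\frac56$. The uniform distribution on these two points gives $M^1=M^2=\frac23\gamma+\frac13(1-e^{-1/2})$. This is about $0.663$ of the optimum for both max-min fairness and total welfare, compared with $\gamma\approx0.632$.

### 1.2 Our Contributions

- **The hull is attainable.** An efficient online algorithm competes with HULL-OPT without knowing $K_f$ (Theorem 1). It handles all matroids under full information and cardinality constraints under bandit information. Offline, when individual items are small, a single set suffices (Corollary 1).
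- **The hull is optimal for every frontier.** For each fixed rational region $K$, guaranteeing any point outside $\Gamma(K)$ is NP-hard, even for weighted coverage functions whose region is exactly $K$ (Theorem 2).
- **The factor $1-1/e$ is tight only at special points.** We characterize those points (Theorem 3) and give a closed formula for the hull with two groups (Theorem 4).

## 2 Related Work

The closest work is that of Golrezaei *et al.* [2024], whose model and dual player we use. Offline, approximation oracles yield fair lotteries with the same uniform loss [Chen *et al.*, 2017; Tang and Yuan, 2023]. For a single output set, Chekuri *et al.* [2009] obtain a $(1-1/e-\epsilon)$-approximate Pareto set for constantly many objectives. Udwani [2018] and Spaeh and Miyauchi [2025] allow more objectives under a cardinality constraint. Recent Poisson-process algorithms give $1-1/e$ for one objective, both offline [Ganz Rozenman *et al.*, 2026] and with bandit feedback on general matroids [Wan and Zhang, 2026]. None of these guarantees goes beyond $\gamma K$.

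Better ratios are known under assumptions on the functions or the constraint. Examples are bounded curvature [Sviridenko *et al.*, 2017] and welfare maximization with few players [Feldman *et al.*, 2011]. For coverage functions and matroid rank sums, Poisson rounding has a concave expected value and can be optimized directly [Dughmi *et al.*, 2011]. That concavity fails for general submodular functions.

Several of our tools have precedents. Poisson clocks appear in the correlation-gap proof of Calinescu *et al.* [2007]. Exponential weights like $w$ appear in non-oblivious search [Filmus and Ward, 2014]. Random ordering labels are used by Streeter *et al.* [2009], and our analysis follows the pattern of smoothness arguments for no-regret play [Syrgkanis and Tardos, 2013].

The new algorithmic ingredient is that *each group learns its own ordering of the same items*. To our knowledge, the Poisson hull and its optimality for each frontier are also new.

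## 3 Our Algorithm and Theoretical Guarantees

Let $F^i(x)$ be the expected value of $f^i$ on a set containing each item $a$ independently with probability $x_a$. We use two facts about swap rounding [Chekuri *et al.*, 2009, Theorem 1.4]. First, given only $x\in\mathcal B$, it efficiently returns a random base $S$ with $\mathbb Ef^i(S)\ge F^i(x)$ for all $i$. Second, if every singleton has value at most $\theta$, then for $\zeta>0$,
$$\Pr\big[f^i(S)\le(1-\zeta)F^i(x)\big]\le e^{-\zeta^2F^i(x)/(8\theta)}.\tag{2}$$

Divide $[0,1)$ into $m\ge2$ equal intervals $I_1,\dots,I_m$.

**Definition 2** (States and Payoffs)**.** *A state consists of $x\in\mathcal B$ and a distribution $\nu^{i,a}$ on $[m]$ for each group $i$ and item $a$. A draw for group $i$ picks an item $a\sim x/k$, then $b\sim\nu^{i,a}$, and then a time stamp uniformly in $I_b$. We use two variants.*

- *Full information: $N$ and $N'$ are $\mathrm{Poisson}(k)$, and $\mathrm{Play}(x)$ is swap rounding.*
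- *Bandit information, with the constraint $|S|\le k$: $N=k$ and $N'=k-1$, and $\mathrm{Play}(x)$ is the set of $k$ independent samples from $x/k$.*

*Let $R^i(z)$ be the set of items stamped strictly before $z$ among $N'$ independent draws for group $i$. With $Z$ independent and uniform in $I_b$, define*
$$h^i(a,b)=\mathbb E\big[w(Z)f^i(a\mid R^i(Z))\big],\qquad g^i(a)=\sum_b\nu^{i,a}(b)\,h^i(a,b),$$
$$c^i=\int_0^1w(z)\,\mathbb Ef^i(R^i(z))\,dz.$$

An early stamp gives an item a large marginal value but a small weight $w$. Stamps are used only to assign credit: given $x$, they do not affect $\mathrm{Play}(x)$.

**Estimating payoffs.** A subscript $t$ refers to the state in round $t$. Under full information, we obtain $\hat h_t^i(a,b)$ by evaluating $w(Z)f_t^i(a\mid R^i(Z))$ on fresh samples. We set $\rho=0$ and $\kappa=1$.

Under bandit information, we explore with probability $\rho$. To explore, choose $(i,a,b)$ uniformly, sample $Z\in I_b$ and $R=R^i(Z)$, and choose a uniform sign. Play $R\cup\{a\}$ for the sign $+$ and $R$ for the sign $-$; both sets are feasible. With that sign, put
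$$\hat h_t^i(a,b)=\pm\frac{2Lnm}{\rho}\,w(Z)f_t^i(S_t).$$
All other entries are zero, as are all entries in rounds without exploration. We set $\kappa=4Lnm/\rho$.

In both variants, conditional on the past, every entry satisfies
$$\mathbb E\hat h_t^i(a,b)=h_t^i(a,b),\qquad \mathbb E\big[\hat h_t^i(a,b)^2\big]\le\kappa,\qquad|\hat h_t^i(a,b)|\le\kappa.\tag{3}$$

---

**Algorithm 1** Online Algorithm with Group-Specific Orders

**Input:** Thresholds $\tau$, slack $\delta\in(0,1]$, horizon $T\ge2$, and parameters $m,\rho$.

Set $D=L/\delta$, $\Lambda=1+D$, $\eta_1=\frac1{L\Lambda}\sqrt{\frac{2k}{n\kappa T}}$ and $\eta_2=\frac1\Lambda\sqrt{\frac{\ln m}{\kappa T}}$. Start with any $x_1\in\mathcal B$, uniform $\nu_1^{i,a}$, and $\alpha_1=0$.

**For** $t=1,\dots,T$:

1. Set $\lambda_t^i=1+\alpha_t^i$ for each group.
2. Explore with probability $\rho$; otherwise play $S_t\sim\mathrm{Play}(x_t)$.
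3. Form $\hat h_t$ and $\hat g_t^i(a)=\sum_b\nu_t^{i,a}(b)\hat h_t^i(a,b)$.
4. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta_1\sum_i\lambda_t^i\hat g_t^i$ onto $\mathcal B$.
5. Set $\nu_{t+1}^{i,a}(b)\propto\nu_t^{i,a}(b)\exp\big(\eta_2\lambda_t^i\hat h_t^i(a,b)\big)$.
6. Let $\alpha_{t+1}^i$ be the projection of $\alpha_t^i+D\big(\tau^i-f_t^i(S_t)\big)/\sqrt T$ onto $[0,D]$.

---

Projection onto a matroid base polytope takes polynomial time, so each round takes expected time polynomial in $n$, $L$ and $m$. Define
$$\epsilon_0=m^{-2}+4\sqrt{kn\kappa\ln m/T},\qquad \epsilon_T=\epsilon_0+\rho+T^{-1/2}.$$

**Theorem 1.** *Suppose $\tau\in\Gamma(K_f)$, and let $\bar r^i=\frac1T\sum_t\mathbb Ef_t^i(S_t)$. Algorithm 1 satisfies:*

- *Fairness:* $\displaystyle\sum_i(\tau^i-\bar r^i)^+\le\delta+2L\epsilon_T$.
- *Welfare:* $\displaystyle\text{HULL-OPT}(\tau)-\sum_i\bar r^i\le2L^2\epsilon_T/\delta$.

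*Under full information, $m=\lceil T^{1/4}\rceil$ gives $\epsilon_T=O\big(\sqrt{kn\log T/T}\big)$. Under bandit information with a cardinality constraint, $m=\lceil T^{1/7}\rceil$ and $\rho=T^{-2/7}$ give $\epsilon_T=O\big(n\sqrt{kL\log T}\;T^{-2/7}\big)$.*

The proof has three steps. We bound each group's reward from below by its payoffs. We then exhibit a deviation whose payoffs certify $M(P)$ for all groups at once. Finally, we apply regret bounds.

**Lemma 2.** *In every state, $\mathbb Ef^i(\mathrm{Play}(x))\ge c^i+\langle g^i,x\rangle$. In the full-information variant, also $F^i(x)\ge c^i+\langle g^i,x\rangle$.*

*Proof.* Take $N$ independent draws $(a_l,z_l)$ for group $i$. Let $A$ be their set of items, and let $A(z)$ be the items stamped before $z$. Put $d_l=f^i(a_l\mid A(z_l))$.

The stamps are almost surely distinct, so telescoping gives $f^i(A(z))=\sum_ld_l\mathbf 1[z_l<z]$ and $f^i(A)=\sum_ld_l$. Since $\int_{z_l}^1w=1-w(z_l)$,
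$$f^i(A)=\sum_lw(z_l)d_l+\int_0^1w(z)f^i(A(z))\,dz.\tag{4}$$

Let $\phi(r)$ be the expectation of $w(z_1)d_1$ when there are $r$ other draws. In both variants, $r\Pr[N=r]=k\Pr[N'=r-1]$. By symmetry, the sum in (4) therefore has expectation
$$\sum_{r\ge1}r\Pr[N=r]\,\phi(r-1)=k\,\mathbb E\phi(N')=\langle g^i,x\rangle.$$
The integral has expectation at least $c^i$, because $N$ stochastically dominates $N'$ and $f^i$ is monotone.

In the bandit variant, $A$ has the law of $\mathrm{Play}(x)$. In the full-information variant, $A$ contains each item $a$ independently with probability $1-e^{-x_a}\le x_a$. Hence $\mathbb Ef^i(A)\le F^i(x)\le\mathbb Ef^i(\mathrm{Play}(x))$. ∎

**Lemma 3.** *For every lottery $P$ over bases, there is a random tuple $(O,b_1,\dots,b_L)$ with $O\sim P$, whose law does not depend on the state, such that in every state and for every $i$,*
$$c^i+\mathbb E\sum_{a\in O}h^i(a,b_i)\ge M^i(P)-m^{-2}.$$

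*Proof.* Each group stamps $O$ with its rank in that group's own ordering of the lottery. Formally, let $q^i$ be the quantile function of $f^i(O)$. Randomizing within atoms, choose $U_i$ uniform on $[0,1)$ with $f^i(O)=q^i(U_i)$ almost surely. Let $b_i$ index the interval containing $U_i$.

Draw $Z_i$ afresh, uniformly in $I_{b_i}$. Then $Z_i$ is uniform on $[0,1)$ and independent of the process $R^i(\cdot)$. For every set $R$, submodularity and monotonicity give
$$\sum_{a\in O}f^i(a\mid R)\ge f^i(O)-f^i(R).$$
Substitute $R=R^i(Z_i)$, multiply by $w(Z_i)$, and take expectations:
$$\mathbb E\sum_{a\in O}h^i(a,b_i)\ge\mathbb E[w(Z_i)q^i(U_i)]-c^i.$$

By (1), $M^i(P)=\mathbb E[w(U_i)q^i(U_i)]$. Consequently,
$$M^i(P)-\mathbb E[w(Z_i)q^i(U_i)]=\frac1m\sum_b\operatorname{Cov}\big(w(U_i),q^i(U_i)\mid U_i\in I_b\big).$$
Each covariance is at most the product of the oscillations of $w$ and $q^i$ on $I_b$. The oscillation of $w$ is at most $1/m$, and the oscillations of $q^i$ sum to at most $1$. The right side is therefore at most $m^{-2}$. ∎

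**Lemma 4.** *Run steps 2–5 with any weights $\lambda_t\in[0,\Lambda]^L$ chosen before the samples of round $t$. For every lottery $P$ over bases,*
$$\frac1T\,\mathbb E\sum_{t,i}\lambda_t^i\big(M^i(P)-c_t^i-\langle g_t^i,x_t\rangle\big)\le L\Lambda\epsilon_0.$$

*Proof.* Assume $T\ge\kappa\ln m$, since otherwise $\epsilon_0>1$ and the claim is immediate. By Lemma 3, the expression in parentheses is at most
$$m^{-2}+\mathbb E_{O,b}\Big[\langle g_t^i,\mathbf 1_O-x_t\rangle+\sum_{a\in O}\big(h_t^i(a,b_i)-g_t^i(a)\big)\Big].\tag{5}$$
The tuple $(O,b)$ is independent of the run, so we fix it. Multiply by $\lambda_t^i$, sum, and take expectations. By (3), we may replace $g_t,h_t$ by $\hat g_t,\hat h_t$.

The first term in brackets then becomes the regret of projected gradient ascent against $\mathbf 1_O$. For gradients $y_t$, this regret is at most
$$\frac{\|\mathbf 1_O-x_1\|^2}{2\eta_1}+\frac{\eta_1}2\sum_t\|y_t\|^2$$
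[Zinkevich, 2003]. Here $\|\mathbf 1_O-x_1\|^2\le2k$. By (3) and Jensen's inequality, $\mathbb E\|y_t\|^2\le L^2\Lambda^2n\kappa$. The expected regret is thus at most $L\Lambda\sqrt{2kn\kappa T}$.

The second term becomes a sum of $kL$ regrets of exponential weights. For reward vectors $y_t$ with $\eta_2|y_t(b)|\le1$, the standard bound on each is
$$\frac{\ln m}{\eta_2}+\eta_2\sum_{t,b}\nu_t(b)\,y_t(b)^2.$$
The range condition holds because $\eta_2\Lambda\kappa\le1$. By (3), each expected regret is at most $2\Lambda\sqrt{\kappa T\ln m}$.

Adding these bounds, and using $k\le n$ and $\sqrt2\le2\sqrt{\ln m}$, proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 1, there is a lottery $P$ over bases with $M(P)\ge\tau$ and $\sum_iM^i(P)=\text{HULL-OPT}(\tau)$. Write $r_t^i=f_t^i(S_t)$. By Lemma 2, its conditional mean is at least $c_t^i+\langle g_t^i,x_t\rangle-\rho$. Applying Lemma 4 with $\lambda_t^i=1+\alpha_t^i$ gives
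$$\text{HULL-OPT}(\tau)-\sum_i\bar r^i+\frac1T\,\mathbb E\sum_{t,i}\alpha_t^i(\tau^i-r_t^i)\le L\Lambda(\epsilon_0+\rho).$$

Step 6 is gradient ascent, with regret at most $D\sqrt T$ in each coordinate. Compare it with the fixed choice $\alpha^i=D\cdot\mathbf 1[\tau^i>\bar r^i]$. Since $\Lambda\le2D$,
$$\text{HULL-OPT}(\tau)-\sum_i\bar r^i+D\sum_i(\tau^i-\bar r^i)^+\le2LD\epsilon_T.$$
Dropping the last term on the left gives the welfare bound. For the fairness bound, use $\text{HULL-OPT}(\tau)\ge0$ and $\sum_i\bar r^i\le L$, and divide by $D$. The rates follow by substitution. ∎

**Corollary 1** (Offline Problem)**.** *Given value oracles for $f$, a target $u\in\Gamma(K_f)$ and $\epsilon>0$, one can sample a base $S$ in expected time $\mathrm{poly}(n,L,1/\epsilon)$ such that $\mathbb Ef^i(S)\ge u^i-\epsilon$ for every $i$.*

*If all singleton values are at most $\epsilon^2/(8\ln(4L))$, then with probability at least $1/2$, the set $S$ satisfies $f^i(S)\ge u^i-2\epsilon$ for all $i$ simultaneously.*

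*Proof.* Run steps 2–5 of the full-information variant with $f_t=f$ and $\Lambda=1$. Before each round, estimate all $F^i(x_t)$ by sampling, so that the largest error $\xi_t$ has mean at most $\epsilon/16$. Let $\lambda_t$ be the unit vector of the group with the largest estimated deficit $u^i-F^i(x_t)$. If no estimated deficit is positive, let $\lambda_t=0$. In both cases,
$$\Delta_t:=\max_i\big(u^i-F^i(x_t)\big)^+\le\langle\lambda_t,u-F(x_t)\rangle+2\xi_t.$$

Choose $m$ and $T$ so that $L\epsilon_0\le\epsilon/8$. For uniform $t\in[T]$, Lemmas 2 and 4 give $\mathbb E\Delta_t\le\epsilon/4$. Swap rounding this $x_t$ proves the first claim.

By Markov's inequality, $\Delta_t\le\epsilon$ with probability at least $3/4$. Under the singleton condition, (2) and $F^i\le1$ show that each group loses more than $\epsilon$ in rounding with probability at most $1/(4L)$. A union bound proves the second claim. ∎

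**Remark 1** (Why Separate Orders Are Used)**.** Continuous greedy builds its solution in one order shared by all groups. Even if positive parts are retained, its analysis gives only $\dot u^i\ge\mathbb E(V^i-u^i)^+$. With equality, this describes a gambler who must accept a Poisson arrival on the spot, whereas $M^i$ is the value of a prophet who sees all arrivals.

In Example 2, the gambler's value stays below $2/3$. For any time-varying lottery on the two generating points, that analysis therefore certifies exactly $\gamma$ times the optimal welfare. Lemma 3 reaches the prophet's value because each group can place its favorite outcomes last.

## 4 Optimality and Shape of the Frontier

**Optimality for every region.** We use the following form of the hardness of maximum coverage [Feige, 1998; see also Feige and Vondrák, 2010]. Fix $\epsilon>0$. Given $k$ and a family $\mathcal S$ of subsets of a universe $U$, each of size $|U|/k$, it is NP-hard to distinguish between two cases:

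- YES: some $k$ sets cover $U$.
- NO: any $k$ sets cover at most a $\gamma+\epsilon$ fraction of $U$.

**Theorem 2.** *Fix a region $K$ with rational vertices and a nonnegative vector $u\notin\Gamma(K)$. Unless NP = RP, no randomized polynomial-time algorithm outputs a feasible $S$ with $\mathbb Ef(S)\ge u$ on every instance with $K_f=K$. This holds even for weighted coverage functions under a cardinality constraint.*

*Proof.* Let $v_1,\dots,v_p$ be the vertices of $K$. Separating $u$ from the closed convex set $\Gamma(K)-\mathbb R_+^L$ gives $\lambda\ge0$ with $\sum_i\lambda^i=1$, and $\xi>0$, such that
$$\langle\lambda,u\rangle\ge H+2\xi,\qquad H:=\max_{y\in\Gamma(K)}\langle\lambda,y\rangle.$$
Take a coverage instance with $\epsilon=\xi/(3p)$. Let $C(A)$ be the fraction of $U$ covered by $A\subseteq\mathcal S$.

*The instance.* The items are $p$ disjoint copies of $\mathcal S$. An action is $S=(A_1,\dots,A_p)$ with $\sum_j|A_j|\le k$. Define
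$$f^i(S)=\int_0^1\Big(1-\prod_{j:\,v_j^i>s}\big(1-C(A_j)\big)\Big)\,ds.\tag{6}$$
This is the measure of the pairs $(s,\omega)\in[0,1]\times U^p$ for which some $j$ has $v_j^i>s$ and $\omega_j$ covered by $A_j$. Only $p$ intervals of $s$ matter, so $f^i$ is a weighted coverage function of polynomial size.

Since $C(A_j)\le|A_j|/k$, a union bound gives
$$f(S)\le\sum_j\frac{|A_j|}{k}\,v_j\in K.$$
In the YES case, taking a full cover in copy $j$ gives $f(S)=v_j$. Hence $K_f=K$ in that case.

*Leaving the hull forces unusually good coverage.* Put $\beta_j=|A_j|/k$. Call $S$ *exceptional* if $C(A_j)>1-e^{-\beta_j}+\xi/p$ for some $j$.

The integrand of (6) is nondecreasing and 1-Lipschitz in each $C(A_j)$. If $S$ is not exceptional, (1) therefore gives $f^i(S)\le M^i(\mu)+\xi$ for every $i$, where $\mu$ places mass $\beta_j$ on $v_j$ and the remaining mass on $0$. Thus $\langle\lambda,f(S)\rangle\le H+\xi$. Since always $\langle\lambda,f(S)\rangle\le1$, an algorithm with $\mathbb Ef(S)\ge u$ outputs an exceptional set with probability at least $\xi$.

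*Deciding the coverage instance.* Run the algorithm within its time bound, and extend each $A_j$ greedily to $k$ sets. Accept if some extension covers more than a $\gamma+\epsilon$ fraction of $U$. A NO instance is never accepted.

In a YES instance, each greedy step multiplies the uncovered fraction by at most $1-1/k$. If $A_j$ witnesses that $S$ is exceptional, its extension leaves uncovered a fraction at most
$$\big(e^{-\beta_j}-\xi/p\big)e^{-(1-\beta_j)}\le\frac1e-\frac{\xi}{ep}<\frac1e-\epsilon.$$
So YES instances are accepted with probability at least the constant $\xi$, and NP = RP. ∎

Together, Corollary 1 and Theorem 2 answer our question. **Unless NP = RP, the closure of the set of utility vectors that can be guaranteed in polynomial time on all instances with region $K$ is exactly $\Gamma(K)$.**

**Where $1-1/e$ is tight.** We next identify the outcomes for which uniform scaling cannot be improved.

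**Theorem 3.** *Let $v\in K$ have positive coordinates. The following are equivalent.*

1. *No $\gamma'>\gamma$ satisfies $\gamma'v\in\Gamma(K)$.*
2. *There is a nonzero $\lambda\ge0$ such that $v$ maximizes $\langle\lambda',\cdot\rangle$ over $K$ for every $\lambda'$ with $\lambda/e\le\lambda'\le\lambda$.*

*Proof.* Since $v$ is positive, statement 1 says that $\gamma v$ lies on the boundary of $\Gamma(K)-\mathbb R_+^L$. Equivalently, for some nonzero $\lambda\ge0$, the point mass $\delta_v$ maximizes the concave function $\mu\mapsto\langle\lambda,M(\mu)\rangle$.

This holds exactly when, for every $\mu$, the derivative along $(1-p)\delta_v+p\mu$ at $p=0$ is nonpositive. By (1), that derivative is
$$\mathbb E_{V\sim\mu}\sum_i\lambda^i\Big[(V^i-v^i)^+-\tfrac1e(v^i-V^i)^+\Big]=\mathbb E_{V\sim\mu}\max_{\lambda/e\le\lambda'\le\lambda}\langle\lambda',V-v\rangle.$$
It is nonpositive for every $\mu$ exactly when statement 2 holds for $\lambda$. ∎

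In particular, $1-1/e$ can be beaten in the relative interior of every facet whose normal has at least two positive coordinates. With two groups, it is tight only where a group receives its stand-alone optimum, or where the slope of the frontier jumps by a factor of at least $e^2$.

**A formula for two groups.** Write $\sigma_K(\lambda)=\max_{v\in K}\langle\lambda,v\rangle$.

**Theorem 4.** *For $L=2$ and $\lambda\ge0$,*
$$\sigma_{\Gamma(K)}(\lambda^1,\lambda^2)=\int_0^1\sigma_K\big(\lambda^1e^{z-1},\lambda^2e^{-z}\big)\,dz.$$

*Proof.* By Lemma 1, it suffices to consider $\mu$ supported on Pareto-optimal vertices. Sorting these by increasing first coordinate also sorts them by decreasing second coordinate. Represent $\mu$ as the law of $v(z)$ for uniform $z$, in this order. By (1),
$$\langle\lambda,M(\mu)\rangle=\int_0^1\big(\lambda^1e^{z-1}v^1(z)+\lambda^2e^{-z}v^2(z)\big)\,dz.\tag{7}$$
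This proves the upper bound.

Conversely, let $v(z)$ be a vertex maximizing the integrand, and let $\mu$ be its law. By (1) and the rearrangement inequality, the left side of (7) is at least the right side. This proves the lower bound. ∎

For example, for frontiers approaching a quarter circle, the optimal max-min ratio approaches $e^{-1/2}\int_0^1\sqrt{\cosh s}\,ds\approx0.656$.

## 5 Discussion

The Poisson hull is the strongest polynomial-time guarantee that depends only on the true frontier, although particular instances may be easier.

Our online results have two limitations. They keep the slack $\delta$ of Golrezaei *et al.* [2024]. Also, our bandit bound covers only cardinality constraints, and its rate $\tilde O(T^{-2/7})$ is slower than the $\tilde O(T^{-1/3})$ known for the weaker benchmark $\gamma K$. We leave open whether the faster rate is possible against $\Gamma(K)$, and what replaces the Poisson hull for non-monotone rewards.
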